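# Any Size of Haystack: Sharp Label Budgets for Evaluation under Extreme Class Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marchant and Rubinstein proved consistency and a central limit theorem (CLT) for classifier evaluation by adaptive importance sampling. Their theorems fix the data distribution, so they do not cover label budgets that are small relative to the class imbalance. We prove versions that are uniform in the imbalance, and determine the budgets they require. Consider a ranked pool of $M$ items whose precision-recall curve lies above $(1-\text{recall})^s/D$. Uniformly consistent evaluation has a sharp threshold at $\ln\ln M/\mathrm{cap}(1/D)$ labels, where $\mathrm{cap}$ is the capacity of the Z-channel. For large $D$ this is asymptotic to $eD\ln\ln M$. For $s<1$ and nondegenerate measures, the same algorithm satisfies a CLT once the budget grows faster than $D\ln\ln M$. If the minority label probabilities decrease with rank, its variance matches that of the optimal proposal built from the true probabilities. This budget condition is also necessary for attaining that variance.

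## 1 Introduction

A test pool for record linkage or fraud detection may hold millions of negatives per positive, while only a few thousand labels can be bought. A uniform sample then rarely contains a positive. Biased sampling is meant for this situation, so its guarantees should hold when the imbalance far exceeds the budget.

Marchant and Rubinstein [1] estimate a broad family of performance measures by adaptive importance sampling (AIS). They prove strong consistency and a CLT as the budget $N$ grows with the distribution fixed. Their proof that the learned proposal is asymptotically optimal uses the fact that every item is eventually labeled. Later CLTs lower the variance with control variates [2, 3], but assume variance stabilization and a Lindeberg condition, which are what growing imbalance puts in doubt. A recent theory for logistic regression lets the prevalence $\pi$ vanish, but its pilot guarantee needs at least order $1/\pi$ labels [4].

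In this paper we let the pool size $M$ and the imbalance grow arbitrarily fast. We assume a lower bound on the precision-recall curve of the ranking, with initial precision $1/D$. This permits any imbalance up to $DM$. One three-stage algorithm has the following guarantees.

- **Consistency (Theorem 1).** With $(1+\varepsilon)\ln\ln M/\mathrm{cap}(1/D)$ labels, it estimates any bounded risk with error $o_P(\pi)$. No method can do so with $1-\varepsilon$ in place of $1+\varepsilon$ (Theorem 3). Static sampling needs at least order $D\ln M$ labels.
- **CLT (Theorem 2).** If $N/(D\ln\ln M)\to\infty$, the estimates are asymptotically normal, under tail and nondegeneracy conditions on the problem. Convergence of the variance is proved rather than assumed. For monotone label probabilities the variance is optimal, and no method attains it uniformly on a smaller budget (Proposition 2 and Theorem 3).

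On a fixed pool the ranking assumption can be dropped. We then recover strong consistency and the CLT of [1], with total variance at most the minimum derived there (Proposition 3). Proofs are in the appendices.

## 2 Preliminaries

Section 2.1 describes ranked pools, and Section 2.2 the target measures. Section 2.3 shows why sampling must adapt.

### 2.1 Problem formulation

Items are identified with their ranks $x\in\{1,\dots,M\}$ under a score, where $M\ge2$, and $X$ is uniform on the pool. Labels lie in $\{0,\dots,C-1\}$. Label $0$ is the majority class, and the others are called *positive*. Each query of $x$ returns an independent draw from an unknown oracle $p(y|x)$, which may be deterministic. The budget is $N$ queries.

Put $\eta(x)=1-p(0|x)$, $P=\sum_x\eta(x)>0$ and $\pi=P/M$. The precision and recall of the top $k$ items are
$$\mathrm{prec}(k)=\frac1k\sum_{x\le k}\eta(x),\qquad \mathrm{rec}(k)=\frac1P\sum_{x\le k}\eta(x).$$
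Some assumption on the ranking is unavoidable, since under a random ranking it takes order $1/\pi$ queries to see a positive.

**Definition 1.** For $s>0$ and $D\ge1$, let $\mathcal P_s(M,D)$ be the set of oracles such that
$$\mathrm{prec}(k)\ \ge\ (1-\mathrm{rec}(k-1))^s/D\qquad\text{for }1\le k\le M.\tag{1}$$
An oracle is *monotone* if $p(y|x)$ is nonincreasing in $x$ for each $y\ne0$.

Condition (1) requires neither monotonicity nor calibrated scores.

**Remark 1.** A deterministic oracle violates (1) if its top item is negative. It suffices that (1) hold for $k\ge k_0$, for a known $k_0\le\min\{PD,M\}$. The search below is then restricted to $j\ge\lceil\log_2k_0\rceil$, and the proofs are unchanged.

### 2.2 Generalized measures

Following [1], the target is $G=g(R)\in\mathbb R^m$, where $R=\mathbb E\,\ell(X,Y)\in\mathbb R^d$ for a known bounded loss $\ell$. We scale the loss so that $\|\ell(x,y)-\ell(x,y')\|\le1$. Norms are Euclidean or operator norms.

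Let $J=g'(R)$ be the Jacobian. Because $R$ moves with the imbalance, we measure smoothness on the scale $\pi$. For a constant $\kappa$, we ask that
$$\|g'(R')-J\|\le\kappa\|J\|\,\|R'-R\|/\pi\qquad\text{whenever }\|R'-R\|\le\pi/\kappa.\tag{2}$$

**Example 1.** Linear measures such as prevalence, accuracy and Brier score satisfy (2). So does $g(R)=R_1/R_2$ when $0\le R_1\le R_2$ and $R_2\ge c\pi$. Indeed $\|J\|\asymp1/R_2$, and the second derivatives are $O(R_2^{-2})$ within distance $R_2/2$ of $R$. This covers recall and $F_\beta$ scores, for which $\pi\|J\|=O(1)$.

### 2.3 Inadequacy of static sampling

Call a method *static* if its queries do not depend on the labels received.

**Proposition 1.** Let $M\ge16$ and $N\le D(\lfloor\log_4M\rfloor-1)/2$. For every static method there is a monotone $p\in\mathcal P_s(M,D)$ with $\Pr(|\hat\pi-\pi|>\pi/2)\ge1/4$. For uniform sampling, this holds whenever $N\le DM/24$.

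The obstacle is that the positives may be concentrated at any of about $\ln M$ scales of rank. An adaptive method can search for the scale.

## 3 A search-based AIS framework

For $t\in(0,1]$ put $z=t(1-t)^{(1-t)/t}$, with $0^0=1$, and define
$$\mathrm{cap}(t)=\ln(1+z),\qquad a=z/(1+z).$$
Then $\mathrm{cap}(t)\sim t/e$ as $t\to0$. Write $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence. Direct substitution and the bounds $t/e\le z\le t$ give
$$\mathrm{kl}(0\|a)=\mathrm{kl}(t\|a)=\mathrm{cap}(t),\qquad t/6\le a\le\mathrm{cap}(t)\le t,\qquad a\le\tfrac12,\quad a<t.\tag{3}$$

The algorithm takes an upper bound $\bar D$ on $D$ and a constant $\theta\in(0,1/8]$. Set
$$t=1/\bar D,\quad\lambda=N/\bar D,\quad\delta=1/\ln\lambda,\quad K=\lceil\log_2M\rceil+1,\quad L=\ln K.$$
Thus $L\sim\ln\ln M$ as $M\to\infty$. The three stages have sizes
$$N_1=\Big\lceil\frac{L}{(1-4\theta)\,\mathrm{cap}(t)}+\delta N\Big\rceil,\qquad N_2=\lceil\delta N\rceil,\qquad N_3=N-N_1-N_2.$$
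We assume $\lambda\ge e^3$ and $N_3\ge1$.

For $j\ge0$ let $T_j=\{1,\dots,\min(2^j,M)\}$. The *octaves* are $O_0=T_0$ and $O_j=T_j\setminus T_{j-1}$ for $1\le j<K$. Cut each $O_j$ into consecutive *blocks* of length $\lceil\delta|O_j|\rceil$, the last possibly shorter. An octave has at most $\lceil1/\delta\rceil$ blocks.

**Algorithm 1.**

*Stage 1: search for the scale.* Start with the uniform density on $[0,K]$. For $i=1,\dots,N_1$:

1. Find the point with mass $a/t$ to its right, and let $j_i$ be its integer part.
2. Query a uniform item of $T_{j_i}$. Let $Z_i$ indicate a positive label.
3. Multiply the density by $\phi_+(Z_i)$ to the right of the point and by $\phi_-(Z_i)$ to its left, where
$$\begin{aligned}\phi_+(1)&=\theta+(1-\theta)\tfrac ta,&\phi_+(0)&=\theta+(1-\theta)\tfrac{1-t}{1-a},\\ \phi_-(1)&=\theta,&\phi_-(0)&=\theta+(1-\theta)\tfrac1{1-a}.\end{aligned}$$

The total mass remains one. With $h=\lceil\frac14\log_2\lambda\rceil$, set
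$$q_1=\frac12\,\mathrm{Unif}\{1,\dots,M\}+\frac1{2N_1}\sum_i\mathrm{Unif}(T_{j_i+h}).$$

*Stage 2: fit a model.* Label $N_2$ independent draws from $q_1$. For $x$ in block $b$ and $y\ne0$, set
$$\tilde p(y|x)=\frac1{N_2|b|}\sum_i\frac{\mathbf 1\{X_i\in b,\,Y_i=y\}}{q_1(X_i)},\qquad\hat p(y|x)=\frac{\tilde p(y|x)}{\max\{1,\sum_{y'\ne0}\tilde p(y'|x)\}}.$$
Let $\hat\eta(x)=\sum_{y\ne0}\hat p(y|x)$ and $\hat p(0|x)=1-\hat\eta(x)$. Compute $\hat J=g'(\tilde R)$, where
$$\tilde R=\mathbb E\,\ell(X,0)+\frac1{MN_2}\sum_i\frac{\ell(X_i,Y_i)-\ell(X_i,0)}{q_1(X_i)}.$$
Put
$$\hat\mu(x)=\sum_y\hat p(y|x)\ell(x,y),\qquad\hat\sigma(x)^2=\sum_y\hat p(y|x)\|\hat J(\ell(x,y)-\hat\mu(x))\|^2.$$
Let $\hat F_i=\sum_{x\in O_i}\hat\eta(x)$. The distribution $q_2$ picks octave $j$ with probability proportional to $\sum_i\hat F_i/(1+(i-j)^2)$, and then a uniform item in it.

*Stage 3: estimate.* Label $N_3$ independent draws from
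$$q=(1-2\delta)\frac{\hat\sigma}{\sum_x\hat\sigma(x)}+\delta q_1+\delta q_2.$$
Return $\hat G=g(\hat R)$, where
$$\hat R=\frac1M\sum_x\hat\mu(x)+\frac1{MN_3}\sum_i\frac{\ell(X_i,Y_i)-\hat\mu(X_i)}{q(X_i)}.$$
Also return the sample covariance $\hat\Sigma$ of the vectors $\hat J(\ell(X_i,Y_i)-\hat\mu(X_i))/(Mq(X_i))$.

Undefined values of $g$ or $g'$ are set to zero, and a distribution with zero normalizer is replaced by the uniform one. Since $q$ has full support, $\hat R$ is unbiased for every oracle.

### 3.1 Asymptotic analysis

The first result is a finite-sample bound whose right side does not involve the imbalance.

**Theorem 1 (Consistency).** If $p\in\mathcal P_s(M,\bar D)$ and $N_3\ge\delta N$, then
$$\mathbb E\min\Big\{1,\frac{\|\hat R-R\|}{\pi}\Big\}\le c(s,\theta)\,\lambda^{-\min\{1,1/s\}/4}.$$
In particular, fix $\varepsilon>0$ and choose $\theta$ with $(1-4\theta)(1+\varepsilon)>1$. If $M\to\infty$ and
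$$N\ge(1+\varepsilon)\frac{\ln\ln M}{\mathrm{cap}(1/\bar D)},$$
then $\|\hat R-R\|=o_P(\pi)$ uniformly over $\mathcal P_s(M,\bar D)$. Under (2), also $\|\hat G-G\|=o_P(\pi\|J\|)$.

To state the CLT, let $\bar p(y|x)$ be the average of $p(y|\cdot)$ over the block of $x$. Define
$$\bar\mu(x)=\sum_y\bar p(y|x)\ell(x,y),\qquad\xi(x,y)=J(\ell(x,y)-\bar\mu(x)),\qquad\bar\sigma(x)^2=\sum_y\bar p(y|x)\|\xi(x,y)\|^2.$$
Taking expectations under the true law of $(X,Y)$, with $0/0=0$, set
$$S=\mathbb E\,\bar\sigma,\qquad\Sigma=S\;\mathbb E[\xi\xi^\top/\bar\sigma]-\mathbb E\xi\,\mathbb E\xi^\top.$$
These quantities are deterministic. If the loss does not vary with $x$ within blocks, then $\operatorname{tr}\Sigma=S^2$ is the variance of Neyman's optimal allocation over the blocks, for sampling with replacement.

**Theorem 2 (CLT).** Fix $s\in(0,1)$ and $\kappa,\theta,C,d,m$, and let everything else vary along a sequence. Suppose that $p\in\mathcal P_s(M,D)$ for some $D\le\bar D$, that (2) holds, and that
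$$S\ge\|J\|\,\pi\sqrt D/\kappa>0.\tag{4}$$
If $N/(\bar DL)\to\infty$, then the bounded-Lipschitz distance between the law of $\sqrt N(\hat G-G)/S$ and $\mathcal N(0,\Sigma/S^2)$ tends to zero. Moreover, $\Sigma/S^2$ is bounded and $\hat\Sigma-\Sigma=o_P(S^2)$.

The proof shows that $S=O(\|J\|\pi\sqrt D)$ always holds in this class. Condition (4) therefore says that this is the true order of the standard deviation. The algorithm does not know $D$, $s$, $\kappa$ or $\pi$.

### 3.2 Asymptotic optimality

Suppose $p$ were available for designing Stage 3. Let $\mu(x)=\mathbb E[\ell(x,Y)\mid x]$, $\Gamma^\star(x)=\operatorname{cov}(J\ell(x,Y)\mid x)$ and $\sigma^\star=(\operatorname{tr}\Gamma^\star)^{1/2}$. With control variate $\mu$, the proposal $q\propto\sigma^\star$ minimizes total variance, by Cauchy–Schwarz. Its covariance is
$$\Sigma^\star=S^\star\,\mathbb E[\Gamma^\star/\sigma^\star],\qquad S^\star=\mathbb E\,\sigma^\star.$$
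The triangle inequality for the vector $(\sigma^\star,J\mu)$ gives
$$\operatorname{tr}\Sigma^\star=(S^\star)^2\le\Big(\mathbb E\sqrt{(\sigma^\star)^2+\|J\mu\|^2}\Big)^2-\|JR\|^2.$$
The right side is the minimum total variance in [1, Proposition 1]. This gain from control variates is well known. What is new is the budget at which it is attained.

**Proposition 2.** For monotone oracles, Theorem 2 holds with $(S^\star,\Sigma^\star)$ in place of $(S,\Sigma)$, in both its hypotheses and its conclusions.

**Example 2 (F1 score).** Take binary labels with $\eta(x)=\frac12(1+x/k)^{-3}$, and the classifier $\mathbf 1\{x\le k\}$, for any $1\le k\le M$. Then $P\asymp k$, $\mathrm{prec}(x)\asymp(1+x/k)^{-1}$ and $1-\mathrm{rec}(x-1)=O((1+x/k)^{-2})$. So (1) holds with $s=1/2$ and an absolute constant $D$. For the F1 score, $\|J\|\asymp1/\pi$ and $\sigma^\star(x)\asymp1/\pi$ for $x\le k$, which gives (4) for $S^\star$. The efficient CLT thus holds whenever $N/\ln\ln M\to\infty$, although the imbalance is of order $M/k$.

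The fixed-distribution regime of [1] needs neither (1) nor monotonicity.

**Proposition 3.** Fix the pool, the oracle, the measure, $\bar D$ and $\theta$, and let $N\to\infty$. If $g$ is continuous at $R$, then $\hat G\to G$ almost surely, however the runs for different $N$ are coupled. If $g'$ is Lipschitz near $R$, then $\sqrt N(\hat G-G)\Rightarrow\mathcal N(0,\Sigma^\star)$.

Both budgets are best possible, even for the prevalence $G=\pi$ under monotone binary oracles.

**Theorem 3 (Necessity).** Consider any adaptive, randomized method, which may know $s$ and $D$.

(i) For $M\ge16$, some monotone $p\in\mathcal P_s(M,D)$ has
$$\Pr(|\hat\pi-\pi|>\pi/2)\ge1-\frac{N\,\mathrm{cap}(1/D)+\ln2}{\ln\lfloor\log_4M\rfloor}.$$

(ii) Let $M\to\infty$, $D\ge6$ and $N/D\to\infty$. Suppose $\sqrt N(\hat\pi-\pi)/S^\star\Rightarrow\mathcal N(0,v)$ along every sequence of monotone oracles in $\mathcal P_s(M,D)$ with $S^\star\ge\pi\sqrt D/3$. Then $v\ge1$. If $v=1$, then $N/(D\ln\ln M)\to\infty$.

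### 3.3 Practicalities

**Choosing $\bar D$.** This parameter can be set from the budget alone. For consistency, take the largest value that Theorem 1 permits. For the CLT, take $\bar D=N/(\omega L)$ with any $\omega\to\infty$. By Proposition 2, overestimating $D$ in this way costs no asymptotic efficiency for monotone oracles.

**Confidence regions.** Suppose the least eigenvalue of $\Sigma/S^2$ stays away from zero. By Theorem 2, the set of $G'$ with $N(\hat G-G')^\top\hat\Sigma^{-1}(\hat G-G')\le\chi^2_{m,1-\alpha}$ has asymptotic coverage $1-\alpha$.

**Scope.** The theorems of [1] allow general spaces and generic proposal sequences. Ours concern one algorithm, finitely many classes and a budget fixed in advance. The lower bounds are worst-case statements that use stochastic oracles, and particular measures may be easier than prevalence. The choice of $\delta$ serves the proofs, and we make no empirical claims.

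## 4 Related work

Importance sampling for F-scores goes back to Sawade et al. [5], and the CLT of [1] rests on Portier and Delyon [6]. Poms et al. [7] and Yilmaz et al. [8] give further sampling schemes for evaluation. Zrnic and Candès [2] and Wu et al. [3] combine adaptive labeling with control variates. The CLT in [3] allows triangular arrays and sampling without replacement, under the stabilization assumptions noted above. Fu and Ning [4] obtain rates and normality for logistic regression coefficients as the prevalence vanishes. For fixed distributions, Armstrong [9] proves efficiency bounds over all adaptive designs. The claim $v\ge1$ in Theorem 3 is of that type.

The closest work on ranked pools is by Sabharwal and Sedghi [10] and Sabharwal and Xue [11]. They approximate precision curves within a multiplicative factor under monotonicity. The method of [11] makes order $\log\log M$ precision queries when the minimum precision is bounded below, each query being answered by a sample of annotations. Here the precision may fall to $\pi$ and individual labels are counted. We obtain a sharp threshold and an efficient limit law.

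Searching over scales, with a matching bound from Fano's inequality, is familiar from estimating the number of defectives in group testing [12]. Stage 1 is probabilistic bisection [13] with damped updates, as in Karp and Kleinberg [14]. Its analysis follows Gretta and Price [15], who show that a search run slightly beyond the capacity bound spends a constant fraction of its time near the target. They assume monotone coins and a constant target level. We prove the version needed here, for nonmonotone coins and a possibly vanishing level, and use the visits as a proposal. Stage 3 uses the classical difference estimator, Neyman allocation and defensive mixtures [16].

## 5 Conclusion

Under a lower bound on the precision-recall curve, pool size and class imbalance enter the cost of evaluation only through a search costing $\ln\ln M/\mathrm{cap}(1/D)$ labels. Consistency becomes possible as soon as the budget exceeds this cost by a fixed fraction. For monotone oracles, fully efficient inference becomes possible exactly when the cost is a vanishing fraction of the budget.

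## A Proof of Theorem 1

In this appendix, constants in $\lesssim$ depend only on $s$ and $\theta$. We may assume that $\lambda$ exceeds any such constant, since otherwise the bound is trivial. Write $\bar\eta$ for the block average of $\eta$.

**Lemma 1.** If $p\in\mathcal P_s(M,D)$, then $PD\ge1$, and for $1\le k\le M$,
$$\sum_{x\ge k}\eta(x)\le P\Big(\frac{PD}k\Big)^{1/s},\qquad\frac1D\Big(1-\frac k{PD}\Big)_+^s\le\mathrm{prec}(k)\le\frac Pk.$$

*Proof.* Taking $k=1$ in (1) gives $P\ge\eta(1)\ge1/D$. The bound $\mathrm{prec}(k)\le P/k$ is immediate, and inserting it in (1) gives the tail bound. If $\mathrm{prec}(k)<1/D$, then $\mathrm{rec}(k-1)\le k\,\mathrm{prec}(k)/P<k/(PD)$, so (1) gives the remaining bound. ∎

**Lemma 2.** Let $p\in\mathcal P_s(M,\bar D)$. There is a deterministic union of octaves $H$ with $\sum_{x\notin H}\eta(x)\lesssim P\lambda^{-1/(4s)}$. There is also a Stage 1 event $\mathcal E$ with $\Pr(\mathcal E^c)\lesssim1/(\delta\lambda)$, on which
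$$1/q_1(x)\lesssim\lambda^{1/4}P\bar D\qquad\text{for all }x\in H.$$

*Proof.* Put $\epsilon=\theta/(6\ln(6/\theta))$. Choose a constant integer $r\ge1$ with $2^{-r}\le\epsilon$ and $(1-2^{-r})^s\ge1-\epsilon$. Let $\bar\jmath=\lceil\log_2(P\bar D)\rceil$ and $H=T_{\bar\jmath+h-r}$. Lemma 1 gives the tail bound. If $\bar\jmath\ge K$, then $P\bar D\ge M$ and the uniform part of $q_1$ suffices.

Assume now that $\bar\jmath<K$. Let $W=\{j:|j-\bar\jmath|\le r\}$ and $B=2^{r+1}$. For $j<K$ we have $2^{j-1}\le|T_j|\le2^j$. By Lemma 1, the success probability $u_j=\mathrm{prec}(|T_j|)$ satisfies
$$u_j\ge(1-\epsilon)t\ \text{ left of }W,\qquad u_j\le Bt\ \text{ in }W,\qquad u_j\le\epsilon t\ \text{ right of }W.$$

Realize $Z_i$ as $\mathbf 1\{\omega_i\le u_{j_i}\}$ with independent uniform $\omega_i$. Track the logarithm of the mass of $[\bar\jmath,\bar\jmath+1)$. It starts at $-L$ and never exceeds zero. Its $i$th increment is at least
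$$\zeta_i=\begin{cases}\ln\phi_+(\mathbf 1\{\omega_i\le(1-\epsilon)t\}),&j_i\text{ left of }W,\\ \ln\phi_-(\mathbf 1\{\omega_i\le\epsilon t\}),&j_i\text{ right of }W,\\ -(t+\mathbf 1\{\omega_i\le Bt\})\ln(1/\theta),&j_i\in W.\end{cases}$$
The first two cases hold because $\phi_+$ is increasing and $\phi_-$ is decreasing. In the third, both multipliers are at least $\theta$ when $Z_i=1$, and at least $t\theta+1-t\ge\theta^t$ when $Z_i=0$.

By (3) and concavity of the logarithm, $\ln\phi_+(Z)$ has mean at least $(1-\theta)\mathrm{cap}(t)$ when $Z\sim\mathrm{Bernoulli}(t)$. Likewise $\ln\phi_-(0)\ge(1-\theta)\mathrm{cap}(t)$. All multipliers lie in $[\theta,6]$. Changing the success probability by $\epsilon t$ therefore changes these means by at most $\epsilon t\ln(6/\theta)\le\theta\,\mathrm{cap}(t)$.

Hence the conditional mean of $\zeta_i$ is at least $(1-2\theta)\mathrm{cap}(t)$ when $j_i\notin W$, and at least $-(1+B)t\ln(1/\theta)$ when $j_i\in W$. Its conditional variance is at most $Bt\ln^2(6/\theta)$.

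Let $\mathcal E$ be the event that the conditionally centered $\zeta_i$ sum to at least $-\theta N_1\mathrm{cap}(t)$. Chebyshev's inequality gives $\Pr(\mathcal E^c)\lesssim1/(N_1t)\le1/(\delta\lambda)$. Let $n_W$ count the $i$ with $j_i\in W$. On $\mathcal E$,
$$(1-3\theta)N_1\mathrm{cap}(t)-n_W\big[\mathrm{cap}(t)+(1+B)t\ln(1/\theta)\big]\le L\le(1-4\theta)N_1\mathrm{cap}(t).$$
Thus $n_W\gtrsim N_1$. For each $j_i\in W$, the set $T_{j_i+h}$ contains $H$ and has size $\lesssim\lambda^{1/4}P\bar D$. The bound on $q_1$ follows. ∎

*Proof of the theorem.* Suppose that, given $x$, the first two moments of $\|\psi(x,Y)\|$ are at most $f(x)$. Estimate $\sum_x\mathbb E[\psi(x,Y)\mid x]$ by importance sampling, using $n$ draws from a full-support proposal that is at least $1/Q$ on $H$. Using the variance on $H$ and the first moment elsewhere,
$$\mathbb E\|\text{error}\|\le\Big(\frac Qn\sum_{x\in H}f(x)\Big)^{1/2}+2\sum_{x\notin H}f(x).\tag{5}$$

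Apply this in Stage 3 to $\psi=\ell-\hat\mu$. We have $\|\psi\|\le1$ and $\|\psi(x,0)\|\le\hat\eta(x)$, so we may take $f=\eta+\hat\eta$. On $\mathcal E$ we may take $Q\lesssim\lambda^{1/4}P\bar D/\delta$. Also $n\ge\delta\lambda\bar D$.

Given Stage 1, $\mathbb E\hat\eta\le\bar\eta$. Since $H$ is a union of blocks, Jensen's inequality yields, on $\mathcal E$,
$$\mathbb E\big[M\|\hat R-R\|\bigm|\text{Stage 1}\big]\lesssim P\lambda^{-3/8}/\delta+P\lambda^{-1/(4s)}.$$
Divide by $P$ and add $\Pr(\mathcal E^c)$ to obtain the stated bound.

Under the budget condition, (3) gives $\lambda\ge\ln\ln M\to\infty$. Also $\limsup N_1/N<1$, so eventually $N_3\ge\delta N$. The claim for $\hat G$ follows from (2). ∎

## B Proof of Theorem 2

Constants may now depend on all the fixed parameters, and $c>0$ may change between occurrences. Rescale $g$ so that $\|J\|=1$. The budget condition implies $\lambda\to\infty$ and $N_3/N\to1$. Put
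$$U=P\sqrt D,\qquad j_0=\lceil\log_2(PD)\rceil,\qquad\Delta(x)=\|\hat p(\cdot|x)-\bar p(\cdot|x)\|_1.$$
Define $w(x)=2^j(1+(j-j_0)^2)$ for $x\in O_j$. Unindexed sums run over the pool.

**Step 1: the positives lie near rank $PD$.** By Lemma 1, $F_j=\sum_{x\in O_j}\eta(x)$ satisfies $F_j\lesssim P\min\{1,2^{-(j-j_0)/s}\}$. Call an item *remote* if its octave has $2^{j-j_0}>\lambda^{1/4}$. Since $s<1$,
$$\sum1/w\lesssim1,\qquad\sum\eta w\lesssim U^2,\qquad\sum_{\text{remote}}\eta w\lesssim\lambda^{-c}U^2.\tag{6}$$
The same holds with $\bar\eta$ in place of $\eta$. As $\bar\sigma^2\le\bar\eta$, condition (4) gives
$$U/\kappa\le MS\le\sum\sqrt{\bar\eta}\le\sum_j\sqrt{2^jF_j}\lesssim U.\tag{7}$$
For a large enough constant $r'$, the terms with $|j-j_0|>r'$ contribute at most $U/(2\kappa)$ to the last sum. So some $j_1$ with $|j_1-j_0|\le r'$ has $F_{j_1}\gtrsim P$.

**Step 2: accuracy of the model.** We claim that
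$$\sum\Delta w=O_P(\lambda^{-c}U^2),\qquad\|\hat J-J\|=O_P(\lambda^{-c}),\qquad\max_x\frac1{q_2(x)w(x)}=O_P(1).\tag{8}$$

Condition on a Stage 1 outcome in $\mathcal E$. The normalization of $\tilde p$ moves it by at most $\sum_{y\ne0}|\tilde p-\bar p|$ in $\ell_1$, so $\Delta\le4\sum_{y\ne0}|\tilde p-\bar p|$. For every octave, this gives $\mathbb E\sum_{O_j}\Delta\le8F_j$.

For a block $b\subseteq H$, (5) gives $|b|\,\mathbb E|\tilde p-\bar p|\lesssim P\lambda^{-3/8}\delta^{-1/2}$ for each label. An octave has $O(1/\delta)$ blocks, and octaves outside $H$ have $F_j\lesssim P\lambda^{-1/4}$. Hence, for all $j$,
$$\mathbb E\sum_{O_j}\Delta\lesssim P\min\{\lambda^{-1/4},2^{-(j-j_0)/s}\}.$$
For $j\le j_0$ use the first term of the minimum. For $j>j_0$ bound the minimum by $\lambda^{-(1-s')/4}2^{-(j-j_0)s'/s}$, where $s'=(1+s)/2>s$. Summing against $w$ proves the first claim.

Applying (5) to $\psi=\ell(x,y)-\ell(x,0)$ with $f=\eta$ gives $\|\tilde R-R\|=O_P(\pi\lambda^{-1/4})$. Now (2) gives the second claim.

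Finally, $\sum_i\hat F_i=O_P(P)$ by Markov's inequality, while $\hat F_{j_1}\ge F_{j_1}-o_P(P)$. Keeping only the term $i=j_1$ in the definition of $q_2$ gives the third claim.

**Step 3: convergence of the covariance.** For a matrix $A$ and a label distribution $\nu$, let
$$\sigma_x(A,\nu)^2=\tfrac12\sum_{y,y'}\nu(y)\nu(y')\|A(\ell(x,y)-\ell(x,y'))\|^2.$$
Then $\hat\sigma(x)=\sigma_x(\hat J,\hat p)$ and $\bar\sigma(x)=\sigma_x(J,\bar p)$. The function $\sigma_x$ is a seminorm in $A$, bounded by $\|A\|\sqrt{1-\nu(0)}$. Also, $\sigma_x(J,\nu)^2$ is 1-Lipschitz in $\nu$ for the $\ell_1$ norm. Therefore
$$(\hat\sigma-\bar\sigma)^2\le\Delta':=2\Delta+2\|\hat J-J\|^2(\bar\eta+\Delta).$$
The function $\Delta'$ is constant on blocks. By (6), (8) and Cauchy–Schwarz,
$$\sum\Delta'w=O_P(\lambda^{-c}U^2),\qquad\sum\sqrt{\Delta'}=o_P(U),\qquad\hat A:=\sum\hat\sigma=MS+o_P(U).\tag{9}$$

We need one elementary inequality. Let $\Gamma$ be positive semidefinite with $\operatorname{tr}\Gamma\le\rho\sigma^2$, and let $\sigma,\sigma'\ge0$ and $\tau>0$. Then
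$$\Big\|\frac\Gamma{\sigma'+\tau}-\frac\Gamma\sigma\Big\|\le\rho\Big(4\tau+\frac{3(\sigma-\sigma')^2}\tau\Big).\tag{10}$$
Indeed, with $u=\sigma'+\tau$, the left side is at most $\rho|\sigma^2/u-\sigma|\le\rho(|\sigma-u|+(\sigma-u)^2/u)$. Now use $u\ge\tau$ and $|\sigma-\sigma'|\le\tau+(\sigma-\sigma')^2/\tau$.

Take $\Gamma(x)=\sum_yp(y|x)\xi\xi^\top$ and $\rho(x)=\max_yp(y|x)/\bar p(y|x)$. Then $\operatorname{tr}\Gamma\le\rho\bar\sigma^2$, and $\rho$ averages at most $C$ on each block. In particular, $\|\sum\Gamma/\bar\sigma\|\le C\sum\sqrt{\bar\eta}\lesssim U$.

With probability tending to one, $\hat A>0$, and then
$$\frac1q=\frac{\hat A}{1-2\delta}\cdot\frac1{\hat\sigma+\tau},\qquad\tau=\frac{\delta\hat A(q_1+q_2)}{1-2\delta}.$$
Here $\tau$ is constant on blocks, $\sum\tau=O_P(\delta U)$, and $\max_x1/(\tau w)=O_P(1/(\delta U))$. By (9) and (10),
$$\Big\|\sum\frac\Gamma{\hat\sigma+\tau}-\sum\frac\Gamma{\bar\sigma}\Big\|\le C\sum\Big(4\tau+\frac{3\Delta'}\tau\Big)=O_P\big(\delta U+\lambda^{-c}U/\delta\big)=o_P(U).$$
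It follows that $\sum\Gamma/q=MS\sum\Gamma/\bar\sigma+o_P(U^2)$.

Let $V=J(\ell(X,Y)-\hat\mu(X))/q(X)$ with $X\sim q$. Write $\mathbb E'$ for expectation given Stages 1 and 2. Since $\|\hat\mu-\bar\mu\|\le\Delta\le\sqrt{\Delta'}$,
$$\Big\|\mathbb E'VV^\top-\sum\Gamma/q\Big\|\le2\sum\Delta/q=o_P(U^2),\qquad\|\mathbb E'V-M\,\mathbb E\xi\|\le\sum\Delta=o_P(U).$$
Also $\|M\,\mathbb E\xi\|\le\sum(\eta+\bar\eta)\le2U$. Hence the conditional covariance of $V$ is $M^2\Sigma+o_P(U^2)$. By (7), $\Sigma/S^2$ is bounded.

**Step 4: the Lindeberg condition.** On items that are not remote,
$$\|V\|\le1/q=O_P\big(PD\lambda^{1/4}\ln^2\lambda/\delta\big)$$
uniformly. This is $o_P(\sqrt N\,U)$, because $\sqrt N\,U\ge\sqrt\lambda\,PD$. By (6) and (8), remote items contribute at most
$$\sum_{\text{remote}}(\eta+\bar\eta+\Delta)/q=O_P(\lambda^{-c}U^2/\delta)=o_P(U^2)$$
to $\mathbb E'\|V\|^2$. So the conditional Lindeberg condition holds in probability for $V/U$.

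The vector $MJ(\hat R-R)$ is the centered mean of $N_3$ conditionally independent copies of $V$. Apply the Lindeberg–Feller theorem conditionally, along subsequences on which $\Sigma/S^2$ converges. This gives the stated normal approximation for $\sqrt NJ(\hat R-R)/S$.

**Step 5: the remainder and $\hat\Sigma$.** We have
$$\mathbb E'\|(\ell-\hat\mu)/q\|^2\le\sum(\eta+\hat\eta)/q=O_P(U^2/\delta).\tag{11}$$
Thus $\|\hat R-R\|^2=O_P(\pi^2D/(\delta N))=o_P(\pi^2)$. By (2),
$$\|\hat G-G-J(\hat R-R)\|=O_P\big(\pi D/(\delta N)\big)=o_P(S/\sqrt N),$$
since $\sqrt{D/N}/\delta\le\lambda^{-1/2}\ln\lambda\to0$. This proves the CLT.

The Lindeberg condition also gives the weak law for the sample second moment of $V/U$, by truncation and Chebyshev's inequality. So the sample covariance of $V$ is $M^2\Sigma+o_P(U^2)$. By (8) and (11), replacing $J$ with $\hat J$ changes it by $O_P(\lambda^{-c}U^2/\delta)=o_P(U^2)$. ∎

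## C Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Keep the notation of Appendix B. The bounds (6) do not use (4). Let $\Omega(x)$ be the $\ell_1$ diameter of the distributions $p(\cdot|x')$ over the block of $x$. By monotonicity, $\Omega$ is at most twice the decrease of $\eta$ across the block.

A block of $O_j$ with more than one item has length at most $2\delta|O_j|$. Telescoping over blocks and using $|O_j|\le2|O_{j-1}|$ gives, for $j\ge1$,
$$\sum_{O_j}\Omega\le4\delta|O_j|\max_{O_j}\eta\le8\delta F_{j-1}.$$
So $\sum\Omega w\lesssim\delta U^2$, and $\sum\sqrt\Omega\lesssim\sqrt\delta\,U$ by Cauchy–Schwarz.

We have $(\bar\sigma-\sigma^\star)^2\le\Omega$, $\|\mu-\bar\mu\|\le\Omega$ and $\|\Gamma-\Gamma^\star\|\le\Omega^2\le2\Omega$. The first two bounds give $M|S-S^\star|=o(U)$ and $\|M\,\mathbb E\xi\|=o(U)$. In particular, (4) for $S^\star$ eventually implies (4) for $S$, with $2\kappa$ in place of $\kappa$.

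Where $\Omega>0$, apply (10) to each of $\Gamma$ and $\Gamma^\star$, with $\sigma'=\bar\sigma$ and $\tau=\sqrt\Omega$. This yields
$$\|\Gamma/\bar\sigma-\Gamma^\star/\sigma^\star\|\le(4\rho+9)\sqrt\Omega.$$
Where $\Omega=0$, the two matrices coincide. Summing shows that $M^2\|\Sigma-\Sigma^\star\|=o(U^2)$, and Theorem 2 completes the proof. ∎

*Proof of Proposition 3.* Since $q\ge\delta/(2M)$, the summands $(\ell-\hat\mu)/(Mq)$ have norm at most $2/\delta$. Hoeffding's inequality, applied conditionally, gives
$$\Pr(\|\hat R-R\|>\varepsilon)\le2d\exp(-c\varepsilon^2\delta^2N_3).$$
This is summable in $N$, so the Borel–Cantelli lemma gives almost sure convergence.

For large $N$ all blocks are singletons, so $\bar p=p$ and $\Sigma=\Sigma^\star$. Both $q_1$ and $q_2$ are bounded below by constants depending on $M$. Hence $\Delta$ and $\tilde R-R$ are $O_P((\delta N)^{-1/2})$, and (8) holds with $w\equiv1$ and $U=1$.

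If $S^\star>0$, Steps 3–5 of Appendix B apply with no remote items, since $\|V\|=O(1/\delta)=o(\sqrt N)$. If $S^\star=0$, then $V=J(\mu-\hat\mu)/q$ almost surely, so $\mathbb E'\|V\|^2=o_P(1)$. The remainder is $O_P(1/(\delta N))$, and therefore $\sqrt N(\hat G-G)\to0$ in probability. ∎

## D Proofs of Proposition 1 and Theorem 3

Labels are binary in this appendix. For $1\le j\le n=\lfloor\log_4M\rfloor$, let $\eta_j(x)=\mathbf 1\{x\le4^j\}/D$. These oracles are monotone and satisfy (1) for every $s$. Their prevalences $\pi_j$ have disjoint intervals $[\pi_j/2,3\pi_j/2]$.

*Proof of Proposition 1.* For some $j\ge2$, the interval $(4^{j-1},4^j]$ receives at most $N/(n-1)\le D/2$ queries in expectation. For uniform sampling, take $j=2$, where the expectation is $12N/M\le D/2$.

The transcripts under $\eta_{j-1}$ and $\eta_j$ can be coupled to agree unless a query in this interval returns a positive. Their total variation distance is thus at most $1/2$. So one of the two error probabilities is at least $1/4$. ∎

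*Proof of Theorem 3.* Suppose an oracle is chosen uniformly from $n\ge2$ candidates, all satisfying $\eta\le t$. Given the past and the current query, one label carries mutual information at most $\max_{0\le u\le t}\mathrm{kl}(u\|a)$ about the choice. By convexity and (3), this maximum is $\mathrm{cap}(t)$. Fano's inequality therefore bounds the success probability of any guess based on $k$ labels by
$$\frac{k\,\mathrm{cap}(t)+\ln2}{\ln n}.\tag{12}$$
Applying this to the oracles $\eta_j$ proves (i).

For (ii), fix an integer $A\ge2$ and let $n=\lfloor\log_AM\rfloor$. Put $t=1/D$, $\sigma^2=2t(1-2t)$ and $u=\sigma/\sqrt N=o(t)$. For $1\le j\le n$ and $i\in\{0,1\}$, let $W_j=(A^{j-1},A^j]$ and
$$\eta_j^i(x)=3t\,\mathbf 1\{x\le A^{j-1}\}+(2t+iu)\,\mathbf 1\{x\in W_j\}.$$
Eventually $u\le t$, so these oracles are monotone and satisfy (1). They have $\sigma^\star\ge\eta/\sqrt{6t}$, and hence $S^\star\ge\pi\sqrt D/3$.

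Let $k=\min\{N,\lfloor D\ln n/12\rfloor\}$, and choose the oracle uniformly among the $\eta_j^0$. Regard each of the first $k$ queries as a guess of $j$. By (12) and $\mathrm{cap}(3t)\le3t$, each falls in the correct $W_j$ with probability at most $1/2$ for large $M$. So there is a $j$ for which, under $\eta_j^0$, the expected number of queries in $W_j$ is at most $N-k/2$.

Fix this $j$. Since $2t+u\le1/2$,
$$\mathrm{kl}(2t\|2t+u)=\int_{2t}^{2t+u}\frac{y-2t}{y(1-y)}\,dy\le\frac{u^2}{2\sigma^2}=\frac1{2N}.$$
By the chain rule, the divergence of the transcript under $\eta_j^0$ from the transcript under $\eta_j^1$ is at most $\frac12(1-k/(2N))$.

Let $\pi_i$ and $S_i^\star$ now refer to $\eta_j^i$. Then $S_1^\star/S_0^\star\to1$, and
$$\frac{\sqrt N(\pi_1-\pi_0)}{S_0^\star}=\frac{(A-1)\sigma}{(A-1)\sigma+\sqrt{3t(1-3t)}}\in\Big[\frac{A-1}{A+1},\,1\Big].$$

Put $\gamma=\limsup\min\{1,D\ln\ln M/(12N)\}$, which does not depend on $A$. Pass to a subsequence on which $k/N\to\gamma$ and the displayed ratio tends to some $\beta$. By hypothesis, the statistic $\sqrt N(\hat\pi-\pi_0)/S_0^\star$ converges to $\mathcal N(0,v)$ under $\eta_j^0$ and to $\mathcal N(\beta,v)$ under $\eta_j^1$.

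Data processing and weak lower semicontinuity of the divergence give $v>0$ and $\beta^2/(2v)\le\frac12(1-\gamma/2)$. Letting $A\to\infty$ yields $v(1-\gamma/2)\ge1$. Thus $v\ge1$, and $v=1$ forces $\gamma=0$. ∎
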